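# Rewriting a Fixed Boolean Query with Disjunctive Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

Leclère, Mugnier and Pérution-Kihli proved that one cannot decide whether a union of conjunctive queries (UCQ) has a UCQ-rewriting through a disjunctive mapping. Their reduction stores a datalog program inside the query. We determine exactly the *fixed* queries for which undecidability persists, for Boolean queries and in the absence of constants in rules and queries. The problem is decidable if the query is equivalent to a union of Berge-acyclic conjunctive queries. It is undecidable for *every* other UCQ, already with three disjuncts per rule. The boundary is the same whether the data is confined to source predicates or may also contain target facts. In particular, both problems are undecidable for the query $\exists x\exists y\,(p(x,y)\land q(x,y))$, which answers two questions of these authors. The main tool is an isolation theorem: any query whose cycles cannot be eliminated can express a choice for each pair of terms, in such a way that no data can tie one of the two options to choices made for other pairs.

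## 1 Introduction

A schema mapping describes how facts on a source schema give rise to facts on a target schema. In a *disjunctive* mapping, a rule may offer several alternatives, as in $\text{related}(x,y)\to \text{sibling}(x,y)\lor\exists z\,(\text{parent}(z,x)\land\text{sibling}(z,y))$. A query on the target is entailed when it holds whichever alternatives are taken. Query rewriting seeks a union of conjunctive queries (UCQ) that detects this entailment directly on the data. Without disjunction, such a rewriting always exists. With disjunction, reasoning by cases behaves like recursion, and the rewriting may be infinite.

Leclère, Mugnier and Pérution-Kihli (2023) studied two forms of the question. In *UCQ-rewritability*, the data may use all predicates. In *UCQ-$\mathcal S$-rewritability*, it may use source predicates only. They gave an algorithm that halts on the positive instances of the first problem, and proved the second undecidable (their Theorem 6). Their proof puts one conjunctive query (CQ) in the union for each rule of a datalog program. They asked whether a single CQ suffices, whether the first problem is decidable for source-to-target rules, and how decidability depends on the classes of rules and queries.

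Known decision procedures restrict the *rules*. Rewritability is decidable for monadic disjunctive datalog (Feier, Kuusisto and Lutz 2019) and for guarded monotone strict NP (Barsukov, Pinsker and Rydval, preprint). It is 2ExpTime-hard even for the single rule $A(x)\to T(x)\lor F(x)$, when the query is the input (Kikot et al. 2021). For unrestricted mappings, the only positive result on the *query* side that we know of is the observation of Leclère et al. that unions of atomic queries are always rewritable.

We fix the query and take the mapping as the input. For Boolean queries, and rules and queries without constants, we obtain a complete classification (Theorem 1).

- If the query is equivalent to a union of Berge-acyclic CQs, both problems are decidable, with no guardedness or arity condition on the mapping (Theorem 2). Either every mapping admits a rewriting, or the source version is 2ExpTime-hard (Propositions 1 and 2).
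- Every other query can express choices on pairs of terms that are protected from interference by target facts (Theorem 3).
- For every such query, both problems are undecidable (Theorem 4), and the size of rewritings has no computable bound (Corollary 1).

Thus the undecidability theorem of Leclère et al. extends to every query with an unavoidable cycle, and to no other. Proofs not given in the main text are in the appendix.

## 2 Preliminaries

**Generalities.** Predicates have positive arity. *Throughout, queries are Boolean, and rules and queries contain no constants.* Constants in the data then behave like variables, and we treat them as such. A *fact base* is a finite set of atoms. A homomorphism between sets of atoms is a map on terms that sends atoms to atoms. A CQ is a nonempty finite set of atoms, and a UCQ $\mathcal Q$ is a nonempty finite set of CQs with pairwise disjoint variables. We write $J\models\mathcal Q$ if some CQ of $\mathcal Q$ maps homomorphically to $J$. Otherwise $J$ is *$\mathcal Q$-free*.

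**Mappings.** Let $\mathcal S$ and $\mathcal T$ be disjoint finite sets of predicates. A *disjunctive mapping* $\mathcal M$ is a finite set of rules $B\to H_1\lor\dots\lor H_k$ with $k\ge1$, where $B$ is a nonempty conjunction on $\mathcal S$ and each $H_i$ is a nonempty conjunction on $\mathcal T$. The variables of $H_i$ outside $B$ are existential. Queries are on $\mathcal T$.

A *trigger* on $J$ is a homomorphism from a rule body to $J$. It is satisfied if it extends to one of the disjuncts. A *model* of $(D,\mathcal M)$ is a set of atoms $J\supseteq D$ that satisfies all its triggers. We write $D,\mathcal M\models\mathcal Q$, and call $D$ *positive*, if no model is $\mathcal Q$-free. This agrees with logical entailment.

**Rewritability.** A *UCQ-rewriting* of $(\mathcal Q,\mathcal M)$ is a finite, possibly empty, union of CQs that holds in exactly the positive fact bases on $\mathcal S\cup\mathcal T$. A *UCQ-$\mathcal S$-rewriting* is defined in the same way with CQs and fact bases on $\mathcal S$. For fixed $\mathcal Q$, the problems $\mathrm{Rew}(\mathcal Q)$ and $\mathrm{Rew}_{\mathcal S}(\mathcal Q)$ ask whether these rewritings exist, given $\mathcal M$ and its schemas. The CQs on $\mathcal S$ in a UCQ-rewriting form a UCQ-$\mathcal S$-rewriting.

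**Lemma 1.** *$(\mathcal Q,\mathcal M)$ has a UCQ-rewriting whose CQs have at most $k$ atoms iff every positive fact base has a positive subset with at most $k$ atoms. The same holds for UCQ-$\mathcal S$-rewritings and fact bases on $\mathcal S$.*

*Proof.* The image of a CQ of the rewriting is a positive subset. Conversely, homomorphisms preserve positivity, so the positive fact bases with at most $k$ atoms, taken up to isomorphism, form a rewriting. ∎

**Shapes of queries.** A UCQ is *reduced* if none of its CQs maps to another one, and every endomorphism of each of its CQs is an automorphism. Every UCQ is equivalent to a reduced one, which is computable, unique up to renaming, and obtained by deleting CQs and atoms. We use the following standard fact.

**Lemma 2.** *Let $\mathcal Q$ be reduced, $Q_0\in\mathcal Q$, and $\pi:J\to Q_0$ a homomorphism. If $J\models\mathcal Q$, there is a homomorphism $h:Q_0\to J$ with $\pi\circ h=\mathrm{id}$.*

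*Proof.* Let $g$ map $Q\in\mathcal Q$ to $J$. Then $\pi\circ g$ maps $Q$ to $Q_0$, so $Q=Q_0$ and $\pi\circ g$ is an automorphism. Take $h=g\circ(\pi\circ g)^{-1}$. ∎

**Definition 1.** The *incidence graph* of a CQ is the simple bipartite graph that joins each atom to its variables. A UCQ is *acyclic* (in the sense of Berge) if the incidence graphs of its CQs are forests, and *cyclic* otherwise. It is *flat* if no two distinct atoms share a variable.

Deleting atoms creates no cycle. Hence a UCQ is equivalent to an acyclic one iff its reduced form is acyclic.

**Example 1.** The CQ $\{p(x,x),q(y,z)\}$ is flat. The CQ $\{p(x,y),q(y,z)\}$ is acyclic but not flat. The CQ $\{p(x,y),q(x,y)\}$ is cyclic, although it has treewidth one.

**Theorem 1 (Classification).** *Let $\mathcal Q$ be a reduced Boolean UCQ without constants, and consider mappings without constants.*

1. *If $\mathcal Q$ is flat, every mapping is a positive instance of $\mathrm{Rew}(\mathcal Q)$ and $\mathrm{Rew}_{\mathcal S}(\mathcal Q)$.*
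2. *If $\mathcal Q$ is acyclic but not flat, both problems are decidable and $\mathrm{Rew}_{\mathcal S}(\mathcal Q)$ is 2ExpTime-hard.*
3. *If $\mathcal Q$ is cyclic, both problems are undecidable, even with at most three disjuncts per rule.*

Section 3 establishes Points 1 and 2. Sections 4 and 5 establish Point 3.

## 3 Acyclic Queries

The flat case is a small extension of the observation of Leclère et al. on atomic queries.

**Proposition 1.** *If $\mathcal Q$ is flat, every pair $(\mathcal Q,\mathcal M)$ has a UCQ-rewriting.*

*Proof.* Let $\sigma$ range over the ways of selecting one atom from each CQ, and let $\mathcal Q_\sigma$ be the union of the selected atomic CQs. A set is $\mathcal Q$-free iff it is $\mathcal Q_\sigma$-free for some $\sigma$. So $D$ is positive iff $D,\mathcal M\models\mathcal Q_\sigma$ for every $\sigma$.

Suppose that $D,\mathcal M\models\mathcal Q_\sigma$. Then either an atom of $D$ satisfies $\mathcal Q_\sigma$, or there is a trigger all of whose disjuncts, instantiated with fresh existential variables, satisfy $\mathcal Q_\sigma$. Otherwise, choosing a suitable disjunct for each trigger would give a $\mathcal Q_\sigma$-free model. One atom or one body image for each $\sigma$ therefore forms a positive subset, and Lemma 1 applies. ∎

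In the general acyclic case, a mapping may make choices on tuples of any length. However, an acyclic query passes information between atoms only through single terms. A finite label on each source term can therefore summarize all the choices. This is the idea behind the finite duals of trees (Nešetřil and Tardif 2000). In Appendix A, we use it to translate $(\mathcal Q,\mathcal M)$ into monadic disjunctive datalog.

**Theorem 2.** *Given an acyclic UCQ $\mathcal Q$ and a mapping $\mathcal M$, one can decide whether $(\mathcal Q,\mathcal M)$ has a UCQ-rewriting, and whether it has a UCQ-$\mathcal S$-rewriting.*

A single shared variable already lets the mapping simulate a recursive unary predicate. This gives the following bound, also proved in Appendix A.

**Proposition 2.** *If $\mathcal Q$ is reduced, acyclic and not flat, then $\mathrm{Rew}_{\mathcal S}(\mathcal Q)$ is 2ExpTime-hard. In particular, both problems have negative instances.*

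## 4 What Can a Cycle Express?

In this section and the next, $\mathcal Q$ is reduced and cyclic, and $n$ is the largest number of atoms in one of its CQs.

Choose $Q_0\in\mathcal Q$ and an atom $e$ on a cycle of $Q_0$. In the incidence graph of $Q_0\setminus\{e\}$, choose a shortest path between two distinct variables of $e$:

$$x,\ e_1,\ z_1,\ \dots,\ z_{k-1},\ e_k,\ y\qquad(k\ge1).\tag{1}$$

By minimality, no $z_i$ occurs in $e$. Let $\mathbf w=(w_1,\dots,w_r)$, with $r\ge 0$, list the variables of $e$ other than $x$ and $y$.

**Patterns.** We call $x,y,w_1,\dots,w_r$ the *ports*. A *pattern* is a finite set of atoms on the predicates of $\mathcal Q$. Its variables other than ports are *private*. We use the following notation.

- $A\preceq B$ means that $A$ maps to $B$ by a homomorphism fixing the ports.
- $A+B$ is the union of $A$ and $B$ after their private variables have been renamed apart. Thus $A+B\preceq C$ iff $A\preceq C$ and $B\preceq C$.
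- The *copy* $A[\mathbf a]$ is obtained by replacing the ports with the tuple $\mathbf a$ and the private variables with fresh ones.
- $A$ *holds at* $\mathbf a$ in $J$ if $A$ maps to $J$ with the ports sent to $\mathbf a$.

Given pairwise disjoint finite sets of terms $X,Y,W_1,\dots,W_r$, called *sorts*, a *site* is a tuple in $X\times Y\times W_1\times\dots\times W_r$. Its first two entries form its *key*.

We want to store a truth value at each key. We use a pattern $P$ for true and a pattern $N$ for false, with $P+N\models\mathcal Q$. The obvious candidates are $\{e\}$ and $Q_0\setminus\{e\}$. The difficulty is that target facts in the data can then connect unrelated keys.

**Example 2 (Interference).** Let $\mathcal Q$ consist of

$$Q_0=\{p(x,y),\,q(x,y),\,p(y,u_1),\,t(u_1,u_2),\,q(u_2,u_3)\},$$

and take $P=\{p(x,y)\}$ and $N=Q_0\setminus P$. For $K=\{p(z,a),q(z,a),t(b,c)\}$, both $K\cup P[a,b]$ and $K\cup N[c,d]$ are $\mathcal Q$-free, but their union is not. So $K$ says that if $(a,b)$ is true, then $(c,d)$ cannot be false. This implication comes from the data and is outside the control of the rules.

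Here the remedy is to attach the tail $\{p(x,u_1),t(u_1,u_2),q(u_2,u_3)\}$ unconditionally at every site. Then $K$ yields a match without using $P$ or $N$.

We show that every cyclic query admits such a remedy, in the form of a background pattern $G$.

**Theorem 3 (Isolation).** *For every reduced cyclic UCQ $\mathcal Q$, there are patterns $G,P,N$ with the following properties.*

1. *$G\preceq P$ and $G\preceq N$, both $P$ and $N$ are $\mathcal Q$-free, and $P+N\models\mathcal Q$.*
2. *Take any sorts and any fact base $K$ in which $G$ holds at every site. Let $\mathcal C$ be an inclusion-minimal family of copies of $P$ and $N$ at sites such that $K\cup\bigcup\mathcal C\models\mathcal Q$. If $\mathcal C$ contains a copy of $N$, then all its members have the same key.*

The proof has two steps. We first make $G$ contain all the small patterns that can safely be attached without joining $x$ to $y$. We then show that any remaining interference would yield a new triple in which more atoms are needed to tell $N$ from $G$. This number is at most $n$, so a triple that maximizes it has no interference. The first step is a finite form of the saturation used by Cherlin, Shelah and Shi (1999) to build universal graphs.

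**Definition 2 (Switch).** A pattern is *one-sided* if it has at most $n$ atoms and omits $x$ or omits $y$. A pattern $G$ is *closed* if, for every $\mathcal Q$-free pattern $B$ with $G\preceq B$, every one-sided $Z\subseteq B$ satisfies $Z\preceq G$. A *switch* is a triple $(G,P,N)$ that satisfies Point 1 of Theorem 3 and in which $G$ is closed. Its *rank* is the least size of a subset $Z\subseteq N$ with $Z\not\preceq G$.

Note that if $G$ is closed and $G\preceq G'$, then $G'$ is closed.

The rank is well defined and at most $n$. Indeed, $P+Z\models\mathcal Q$ for some $Z\subseteq N$ with at most $n$ atoms. If $Z\preceq G$, then $P+Z\preceq P$, and $P$ would not be $\mathcal Q$-free.

**Lemma 3.** *Every reduced cyclic UCQ has a switch.*

This lemma, proved in Appendix B, is the only place where the cycle is used.

*Proof of Theorem 3.* Take a switch $(G,P,N)$ of maximum rank $s$, and suppose that Point 2 fails for $K$ and $\mathcal C$. We may discard the atoms of $K$ whose predicates are not in $\mathcal Q$. The family $\mathcal C$ contains copies $N[\mathbf a]$ and $C[\mathbf c]$, where $C\in\{P,N\}$ and the sites $\mathbf a,\mathbf c$ have different keys. Let $K'$ be the union of $K$ and all the other members of $\mathcal C$. By minimality,

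$$K'\cup N[\mathbf a]\ \text{ and }\ K'\cup C[\mathbf c]\ \text{ are }\mathcal Q\text{-free},\qquad K'\cup N[\mathbf a]\cup C[\mathbf c]\models\mathcal Q.\tag{2}$$

Read $K'\cup N[\mathbf a]$ as a pattern $N'$, with the entries of $\mathbf c$ as ports and all other terms private. Then $N'$ is $\mathcal Q$-free and $G\preceq N'$.

We claim that every $Z\subseteq N'$ with at most $s$ atoms holds at $\mathbf c$ in $K'$. Let $(c_1,c_2)$ be the key of $\mathbf c$.

- Suppose that $Z$ omits $c_1$ or $c_2$. Since $s\le n$, it is one-sided. As $G$ is closed, $Z\preceq G$, and $G$ holds at $\mathbf c$ in $K$.
- Suppose that $Z$ contains both. The keys differ and the sorts are disjoint, so one of $c_1,c_2$ does not occur in $N[\mathbf a]$. Hence $Z\cap N[\mathbf a]$ has fewer than $s$ atoms. By the definition of rank, the corresponding subset of $N$ is $\preceq G$. Since $G$ holds at $\mathbf a$ in $K$, we can map $Z\cap N[\mathbf a]$ to $K$ by moving only the fresh variables of $N[\mathbf a]$. The rest of $Z$ lies in $K'$ and contains none of these variables. Extending the map by the identity sends $Z$ to $K'$ and fixes $\mathbf c$.

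This proves the claim. Now put

$$G'=G+\sum_{Z\subseteq N',\ |Z|\le s}Z,\qquad P'=C+G'.$$

The pattern $G'$ is closed, and $G'\preceq P'$ and $G'\preceq N'$. By the claim, $P'$ holds at $\mathbf c$ in $K'\cup C[\mathbf c]$, so $P'$ is $\mathcal Q$-free. Finally, $P'+N'$ contains $C+N'$, which satisfies $\mathcal Q$ by (2). So $(G',P',N')$ is a switch. Every subset of $N'$ with at most $s$ atoms is $\preceq G'$, so its rank exceeds $s$, a contradiction. ∎

The theorem is asymmetric: the data may still forbid a combination of *true* values at several keys. In a simulation of datalog, such a constraint only acts as an extra goal and creates no recursion.

## 5 Cyclic Queries

We reduce from a problem on cellular automata. Let $\Sigma$ be a finite set containing $0$, and let $f:\Sigma^2\to\Sigma$ satisfy $f(0,a)=f(a,0)=0$ for all $a$. Define $f^*(a)=a$ and

$$f^*(a_0\cdots a_t)=f\big(f^*(a_0\cdots a_{t-1}),\,f^*(a_1\cdots a_t)\big).$$

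Call $f$ *nilpotent* if, for some $d$, every word $u$ of length $d+1$ has $f^*(u)=0$. Kari (1992) proved that nilpotency is undecidable for automata of this form, that is, with two neighbours and a spreading state.

**A datalog program.** The source schema has unary predicates $X,Y,W_1,\dots,W_r$ for the sorts, a binary predicate $\mathit{Stop}$, and a predicate $L_a$ of arity $2+|\Sigma|$ for each $a\in\Sigma$. For $\mathbf x=(x_c)_{c\in\Sigma}$, we abbreviate

$$E_a(y,y',\mathbf x)=L_a(y,y',\mathbf x)\land Y(y)\land Y(y')\land\bigwedge_{c\in\Sigma}X(x_c).$$

An instance of this conjunction is an *edge* from $y$ to $y'$, with label $a$ and *registers* $\mathbf x$. A rule that uses $E$ without a subscript stands for all its versions, with each label chosen independently. The symbol $\_$ stands for a tuple of fresh variables.

The program $\Pi_f$ has one binary intensional predicate $V$. Its rules, for $a,b\in\Sigma$, are:

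$$\begin{aligned}
\text{(init)}\quad & E_a(y,y',\mathbf x)\to V(x_a,y')\\
\text{(step)}\quad & E(u,u',\mathbf x)\land E(u',u'',\mathbf x')\land E(y,y',\_)\land E(y',y'',\_)\\
&\qquad\land V(x_a,y)\land V(x'_b,y')\to V(x'_{f(a,b)},y'')\\
\text{(zero)}\quad & E(u,u',\mathbf x)\land Y(y)\land V(x_0,y)\to\mathit{goal}\\
\text{(stop)}\quad & \mathit{Stop}(x,y)\land X(x)\land Y(y)\land V(x,y)\to\mathit{goal}
\end{aligned}$$

This program runs the automaton on the labels of any walk. Every recursive step moves the second argument of $V$ forward along an edge. So a deep derivation requires a long walk, whatever facts it starts from.

**The mapping.** Write $W(\mathbf w)$ for $W_1(w_1)\land\dots\land W_r(w_r)$, and take $G,P,N$ from Theorem 3. The mapping $\mathcal M_f$ has the following rules.

- **(m1)** $S(u)\land S'(u)\to Q_0$, for distinct sort predicates $S,S'$. All variables of $Q_0$ are existential.
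- **(m2)** $X(x)\land Y(y)\land W(\mathbf w)\to G[x,y,\mathbf w]$, omitted if $G$ is empty.
- **(m3)** For each rule $B\land V(\kappa_1)\land\dots\land V(\kappa_k)\to V(\kappa_0)$ of $\Pi_f$, with $B$ on $\mathcal S$, the rule
$$B\land W(\mathbf w^0)\land\dots\land W(\mathbf w^k)\to P[\kappa_0,\mathbf w^0]\lor N[\kappa_1,\mathbf w^1]\lor\dots\lor N[\kappa_k,\mathbf w^k].$$
The $\mathbf w^i$ are disjoint tuples of fresh variables. The two goal rules are translated in the same way, without the $P$-disjunct.

Each rule has at most three disjuncts. Since $G,P,N$ depend only on $\mathcal Q$, the mapping is computable from $f$.

A fact base $D$ on $\mathcal S\cup\mathcal T$ is *regular* if its sorts are pairwise disjoint and each $W_i$ is nonempty. For regular $D$, let $K(D)$ be $D$ together with a copy of $G$ at each site. For a set $A$ of keys, let $P^*(A)$ consist of a copy of $P$ at every site whose key is in $A$, and define $N^*(A)$ likewise.

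A key $\kappa$ is *blocked* if $K(D)\cup N^*(\{\kappa\})\models\mathcal Q$. An *instance* of a rule of $\Pi_f$ is given by a homomorphism from its source atoms to $D$. Its *premises* and its *conclusion* are the keys in the $V$-atoms of its body and head. The *derived* keys form the least set that contains the conclusion of each instance of (init) or (step) all of whose premises are blocked or derived.

The isolation theorem gives an exact description of entailment.

**Lemma 4.** *Let $D$ be regular, with set of derived keys $A$. Then $D,\mathcal M_f\models\mathcal Q$ iff*

- *(a) the premise of some instance of (zero) or (stop) is blocked or derived, or*
- *(b) $K(D)\cup P^*(A)\models\mathcal Q$.*

Target facts can thus supply initial values of $V$ and extra goals, but no extra recursion. If $f$ is nilpotent, a long walk entails the query by itself, and without long walks all derivations are shallow. If $f$ is not nilpotent, some walks carry arbitrarily long computations that never produce $0$. The next two lemmas make this precise. All three are proved in Appendix C.

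**Lemma 5.** *If $f$ is nilpotent, then $(\mathcal Q,\mathcal M_f)$ has a UCQ-rewriting.*

**Lemma 6.** *If some word $u$ of length $2m-1$ has $f^*(u)\ne0$, there is a positive fact base on $\mathcal S$ all of whose positive subsets have at least $m$ atoms.*

**Theorem 4.** *For every reduced cyclic UCQ $\mathcal Q$, both $\mathrm{Rew}(\mathcal Q)$ and $\mathrm{Rew}_{\mathcal S}(\mathcal Q)$ are undecidable, even with at most three disjuncts per rule.*

*Proof.* If $f$ is nilpotent, $(\mathcal Q,\mathcal M_f)$ has both kinds of rewriting by Lemma 5. Otherwise Lemma 6 applies for every $m$, and by Lemma 1 the pair has neither kind. ∎

This completes the proof of Theorem 1. Taking the single CQ $\{p(x,y),q(x,y)\}$ settles open problems 2 and 3 of Leclère et al.

**Corollary 1.** *Let $\mathcal Q$ be reduced and cyclic, and let $g$ be a computable function from mappings to integers. There is a mapping $\mathcal M$ such that $(\mathcal Q,\mathcal M)$ has a UCQ-rewriting, but every rewriting of either kind contains a CQ with more than $g(\mathcal M)$ atoms.*

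*Proof.* We may assume $g\ge0$. Suppose that no such mapping exists, and let $m=g(\mathcal M_f)+1$. By Lemmas 1, 5 and 6, $f$ is nilpotent iff $f^*(u)=0$ for all words $u$ of length $2m-1$. This would decide nilpotency. ∎

**Related work.** Simulating recursion by the interplay of a disjunctive rule and a query is the idea of Theorem 6 of Leclère et al. There, the query holds the rule bodies and is designed for the simulation. Here, the query is prescribed and the whole program lies in the mapping. For datalog, boundedness is undecidable with binary intensional predicates, and uniform boundedness with ternary ones (Hillebrand et al. 1995). The latter proof uses Turing machine mortality to cope with arbitrary initial facts, and nilpotency plays a similar role here. These results do not address the interference of Example 2, which is what Theorem 3 removes.

## 6 Perspectives

For Boolean queries and without constants, equivalence to a Berge-acyclic UCQ is exactly the condition on the query that makes rewritability decidable for all disjunctive mappings. Bounding the size or the treewidth of the query, or forbidding unions and self-joins, does not help once two binary atoms on the same variables are allowed. Our proofs leave the following questions open.

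1. What is the exact complexity of the two problems for each fixed acyclic query? Our 2ExpTime lower bound concerns the source version only.
2. The isolation theorem uses existential variables in rule heads. Does the boundary for $\mathrm{Rew}(\mathcal Q)$ move if they are forbidden?
3. What form does the classification take with constants and answer variables?

# Appendix

## A Proofs of Section 3

### Proof of Theorem 2

We use the following result (Feier, Kuusisto and Lutz 2019, Section 4). Given a disjunctive datalog program with a nullary goal whose other intensional predicates are unary, one can decide whether entailment of the goal is expressed by a UCQ on the extensional predicates.

It suffices to treat UCQ-$\mathcal S$-rewritability. Indeed, as Leclère et al. observe, target facts can be simulated by adding a source predicate $p'$ and a rule $p'(\mathbf u)\to p(\mathbf u)$ for each $p\in\mathcal T$.

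**Labellings.** A *selection* $\sigma$ picks one connected component of each CQ. A set of atoms is $\mathcal Q$-free iff, for some $\sigma$, no selected component maps to it.

Root the incidence tree of each component at an atom. A non-root atom $\alpha$ has a parent variable $\mathrm{par}(\alpha)$. The *child atoms* of an atom are its grandchildren in the tree. A *labelling* $\ell$ of $J$ assigns a set of non-root atoms to each term. It is *$\sigma$-valid* if the following holds for every atom $\alpha$ of a selected component and every homomorphism $g:\{\alpha\}\to J$:

> if $\beta\in\ell(g(\mathrm{par}(\beta)))$ for all child atoms $\beta$ of $\alpha$, then $\alpha$ is not a root and $\alpha\in\ell(g(\mathrm{par}(\alpha)))$.

We need three properties.

**(i)** $J$ has a $\sigma$-valid labelling iff no selected component maps to $J$. Suppose that $\ell$ is valid and $h$ maps a selected component to $J$. Induction from the leaves gives $\alpha\in\ell(h(\mathrm{par}(\alpha)))$ for its non-root atoms, and the condition fails at the root. Conversely, put $\alpha$ in $\ell(t)$ iff the subtree rooted at $\alpha$ maps to $J$ with $\mathrm{par}(\alpha)\mapsto t$. Maps of child subtrees can be glued along their parent variables, so this labelling is valid when no selected component maps to $J$.

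**(ii)** If $h:J'\to J$ is a homomorphism and $\ell$ is valid on $J$, then $\ell\circ h$ is valid on $J'$.

**(iii)** A labelling is valid on $J$ iff it is valid on each single atom of $J$.

The last two properties are immediate from the definition.

**The program.** There is a unary predicate $C_{\sigma,L}$ for each selection $\sigma$ and set $L$ of non-root atoms. The rules are as follows.

1. For each source predicate $p$ and position $j$, take $p(\mathbf u)\to\bigvee_{\sigma,L}C_{\sigma,L}(u_j)$.
2. For $\sigma\ne\sigma'$ and all $L,L'$, take $C_{\sigma,L}(u)\land C_{\sigma',L'}(u')\to\mathit{goal}$.
3. Consider a rule $B\to H_1\lor\dots\lor H_k$ of $\mathcal M$, an identification $\theta$ of variables of $B$, a selection $\sigma$, and a labelling $\lambda$ of $\theta(B)$. Suppose that for no $i$ can $\lambda$ be extended to the existential variables so as to be $\sigma$-valid on $\theta(H_i)$. Then take
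$$\theta(B)\land\bigwedge_{u\in\mathrm{vars}(\theta(B))}C_{\sigma,\lambda(u)}(u)\to\mathit{goal}.$$

This program is finite and computable. We show that a source fact base $D$ is positive iff it entails the goal. The empty fact base does neither, so assume $D\ne\emptyset$.

Suppose that $J$ is a $\mathcal Q$-free model of $(D,\mathcal M)$. By (i), it has a $\sigma$-valid labelling $\ell$ for some $\sigma$. Give each term $t$ of $D$ the single predicate $C_{\sigma,\ell(t)}$. Rules of type 1 are satisfied, and rules of type 2 do not apply. If a rule of type 3 applied through $h$, then $h\circ\theta$ would be a trigger, so $h$ would extend to a homomorphism from some $\theta(H_i)$ to $J$. By (ii), $\lambda$ would have a valid extension, contrary to its choice. So the goal is not entailed.

Conversely, suppose that the goal is not entailed. In a model of the program without the goal, choose one predicate $C_{\sigma,\ell(t)}$ for each term $t$ of $D$. By the rules of type 2, $\sigma$ is the same for all terms. Write each trigger on $D$ as $h\circ\theta$ with $h$ injective. No rule of type 3 applies, so $\ell\circ h$ extends to a valid labelling of some $\theta(H_i)$. Add the corresponding labelled copy of this disjunct, with fresh existential variables. It is isomorphic to $\theta(H_i)$, so its labelling is valid. The result is a model of $(D,\mathcal M)$, and it is $\mathcal Q$-free by (iii) and (i). ∎

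### Proof of Proposition 2

Consider datalog programs with a nullary goal and one other intensional predicate $V$, which is unary. It is 2ExpTime-hard to decide whether the goal of such a program is expressed by a UCQ (Kikot et al. 2021, Theorem 3, whose proof gives this for the programs $\Pi_q$ of their Section 2).

We may assume that every variable of a rule occurs in an extensional body atom. To ensure this, add $\mathit{Dom}(u)$ to the body for each variable $u$, where $\mathit{Dom}$ is a fresh extensional predicate. This relativizes the query to $\mathit{Dom}$ and preserves UCQ-definability in both directions.

Choose $Q_0\in\mathcal Q$ with a variable $z$ that occurs in two atoms. By acyclicity, $Q_0$ splits into two disjoint sets $P$ and $N$ that both contain $z$ and share no other variable. In this proof, $P[u]$ and $N[u]$ denote their copies with $z$ replaced by $u$ and the other variables fresh.

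Given a program $\Pi$, translate each rule $B\land V(u_1)\land\dots\land V(u_k)\to V(u_0)$ into

$$B\to P[u_0]\lor N[u_1]\lor\dots\lor N[u_k].$$

For a goal rule, omit $P[u_0]$, and use the head $Q_0$ if $k=0$. This gives a mapping $\mathcal M$ in polynomial time. We show that a source fact base $D$ is positive iff $\Pi$ derives the goal on $D$.

In a $\mathcal Q$-free model, $P$ and $N$ never hold at the same term. By induction on derivations, $P$ holds at every $t$ for which $\Pi$ derives $V(t)$. A derivation of the goal would then contradict the translated goal rule.

Conversely, suppose that the goal is not derived. Add $P[t]$ for each term $t$ with $V(t)$ derived, and $N[t]$ for each other term of $D$. This gives a model whose target part maps to $Q_0$, each copy going to its original. If the model satisfied $\mathcal Q$, Lemma 2 would give a homomorphism $h$ sending each atom of $Q_0$ to a copy of that atom. Then $h(z)$ would carry both a copy of $P$ and a copy of $N$, which is impossible. ∎

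## B Proofs of Section 4

### Proof of Lemma 3

Let $\mathcal Z$ be the finite set of one-sided patterns, up to renaming of private variables, and let $m=2^{|\mathcal Z|}+1$. Take distinct new terms $x_1,\dots,x_m,y_1,\dots,y_m$. Put $\mathbf v_{ij}=(x_i,y_j,\mathbf w)$ and

$$I=\bigcup_i\{e\}[\mathbf v_{ii}]\ \cup\ \bigcup_{i\ne j}(Q_0\setminus\{e\})[\mathbf v_{ij}].$$

**$I$ is $\mathcal Q$-free.** Sending every copy to its original gives a homomorphism $\pi:I\to Q_0$. If $I\models\mathcal Q$, Lemma 2 gives $h:Q_0\to I$ with $\pi\circ h=\mathrm{id}$. Then $h(e)$ is a copy of $e$, so $h(x)=x_i$ and $h(y)=y_i$ for some $i$.

Now follow the path (1). Each $h(e_l)$ lies in a copy of $Q_0\setminus\{e\}$. Each $h(z_l)$ is a fresh variable of exactly one such copy, since $z_l$ is not a port. Hence a single copy contains all of $h(e_1),\dots,h(e_k)$. It contains both $x_i$ and $y_i$, which contradicts the definition of $I$.

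**Saturation.** Go through all pairs $(i,Z)$ with $Z\in\mathcal Z$, and add $Z[\mathbf v_{ii}]$ whenever the current set stays $\mathcal Q$-free. Let $I^*$ be the result, and let $\tau_i$ be the set of $Z\in\mathcal Z$ that hold at $\mathbf v_{ii}$ in $I^*$. Then $I^*$ is $\mathcal Q$-free, and

$$Z\in\mathcal Z\setminus\tau_i\quad\Longrightarrow\quad I^*\cup Z[\mathbf v_{ii}]\models\mathcal Q.\tag{3}$$

Choose $i\ne j$ with $\tau_i=\tau_j$, and put

$$G=\sum_{Z\in\tau_i}Z,\qquad P=G+\{e\},\qquad N=G+(Q_0\setminus\{e\}).$$

The pattern $G$ holds at $\mathbf v_{ii}$ in $I^*$. It also holds at $\mathbf v_{ij}$: summands that omit $y$ hold there because they are in $\tau_i$, and summands that omit $x$ because they are in $\tau_j$. So $P$ holds at $\mathbf v_{ii}$ and $N$ holds at $\mathbf v_{ij}$, and both are $\mathcal Q$-free. Clearly $G\preceq P$ and $G\preceq N$, and $P+N$ contains a copy of $Q_0$.

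**$G$ is closed.** Let $B$ be $\mathcal Q$-free with $G\preceq B$, and let $Z\subseteq B$ be one-sided. Say that $Z$ omits $y$; the other case is symmetric.

Suppose that $Z\notin\tau_i$. By (3), some $Z'\subseteq I^*$ with at most $n$ atoms satisfies $Z'\cup Z[\mathbf v_{ii}]\models\mathcal Q$. Read $Z'$ as a pattern in which $x_i,\mathbf w$ are the ports $x,\mathbf w$ and all other terms, including $y_i$, are private. Then $Z'\in\tau_i$, so $Z'\preceq G\preceq B$. The sets $Z'$ and $Z[\mathbf v_{ii}]$ share no terms besides $x_i$ and $\mathbf w$, so $Z'+Z\models\mathcal Q$. But $Z'+Z\preceq B$, a contradiction. Hence $Z\in\tau_i$, and $Z\preceq G$. ∎

## C Proofs of Section 5

### Proof of Lemma 4

Suppose that $(D,\mathcal M_f)$ has a $\mathcal Q$-free model $J$. We show that (a) and (b) both fail. By (m2), $K(D)$ maps to $J$ with the terms of $D$ fixed. Call a key *off* if $N$ holds in $J$ at all sites with that key. A blocked key is not off.

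We prove by induction that $P$ holds in $J$ at all sites whose key is derived. This implies that a derived key is not off, since it has at least one site and $P+N\models\mathcal Q$. Consider an instance of (init) or (step) whose premises are not off. For each premise $\kappa_i$, choose $\mathbf w^i$ so that $N$ fails at $(\kappa_i,\mathbf w^i)$. Rule (m3) then forces $P$ at $(\kappa_0,\mathbf w^0)$ for every choice of $\mathbf w^0$, as required.

If (a) held, the same choice of $\mathbf w^1$ would give an unsatisfied trigger. Moreover, $K(D)\cup P^*(A)$ maps to $J$, so (b) fails.

Conversely, suppose that (a) and (b) both fail. Let $O$ be the set of keys that are neither blocked nor derived, and put

$$J=K(D)\cup P^*(A)\cup N^*(O).$$

Rule (m1) has no trigger, and (m2) is satisfied. Consider a trigger of (m3). If one of its premises is in $O$, the corresponding $N$-disjunct holds. Otherwise the rule is not a goal rule, since (a) fails, and its conclusion is derived, so the $P$-disjunct holds. Thus $J$ is a model.

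Suppose that $J\models\mathcal Q$. Take a minimal family of the added copies of $P$ and $N$ whose union with $K(D)$ satisfies $\mathcal Q$. Since (b) fails, the family contains a copy of $N$, with some key $\kappa\in O$. By Theorem 3, all its members have key $\kappa$. As $\kappa\notin A$, they are all copies of $N$. So $\kappa$ is blocked, a contradiction. Hence $J$ is $\mathcal Q$-free. ∎

### Computations along a walk

Consider a walk $\varepsilon_1,\dots,\varepsilon_l$ in a regular fact base. The edge $\varepsilon_i$ goes from $y_{i-1}$ to $y_i$ and has label $a_i$ and registers $\mathbf x^i$. Terms and edges may repeat. For $0\le t<i$ and $i+t\le l$, put

$$c(i,t)=f^*(a_{i-t}\cdots a_i),\qquad \kappa(i,t)=\big(x^i_{c(i,t)},\,y_{i+t}\big).$$

*All keys $\kappa(i,t)$ are derived.* Indeed, (init) gives $\kappa(i,0)$. Furthermore, $c(i,t+1)=f(c(i-1,t),c(i,t))$. So (step), applied to the edges $\varepsilon_{i-1},\varepsilon_i,\varepsilon_{i+t},\varepsilon_{i+t+1}$, gives $\kappa(i,t+1)$ from $\kappa(i-1,t)$ and $\kappa(i,t)$.

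### Proof of Lemma 5

Let $f^*$ vanish on words of length $d+1$, and let $D$ be positive. By Lemma 1, it suffices to find a positive subset whose size is bounded independently of $D$.

If two sorts meet, two atoms suffice by (m1). If the sorts are disjoint and some $W_i$ is empty, no rule applies. Then $D\models\mathcal Q$, and $n$ atoms suffice.

So assume that $D$ is regular. We put one fixed atom for each $W_i$ in every subset considered below, so that these subsets are regular. A key that is blocked or derived in one of them remains so in any larger one.

**Case 1: $D$ has a walk with $2d+1$ edges.** Keep the atoms of this walk. The key $\kappa(d+1,d)$ is derived and $c(d+1,d)=0$. So condition (a) of Lemma 4 holds in this subset, through (zero).

**Case 2: $D$ has no such walk.** Define the *height* of a key as the greatest length of a walk ending in its second entry. Heights are at most $2d$. In every instance of (step), both premises have smaller height than the conclusion.

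A blocked key is already blocked in a subset of bounded size. Indeed, a match of $\mathcal Q$ uses at most $n$ atoms, each lying in $D$ or in a copy of $G$ or $N$ at some site. Keep the atoms of the first kind, the sort atoms of these sites, and the sort atoms of the key.

A derived key is also derived in a subset of bounded size, by induction on its height. Keep the source atoms of an instance that derives it, together with subsets in which its at most two premises are blocked or derived. This recursion has depth at most $2d+1$.

Now apply Lemma 4 to $D$. Condition (a) involves one rule instance and one blocked or derived key. Condition (b) involves at most $n$ atoms of $D$, at most $n$ sites, and at most $n$ derived keys. In either case, the condition holds in a regular subset of bounded size, which is positive by Lemma 4. ∎

### Proof of Lemma 6

Let $u=a_1\cdots a_{2m-1}$. Since $0$ is spreading and $f^*(u)\ne0$, no factor of $u$ has value $0$.

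Let $D$ consist of a walk $\varepsilon_1,\dots,\varepsilon_{2m-1}$ labelled by $u$, one atom for each $W_i$, and the atom $\mathit{Stop}(\kappa(m,m-1))$. All vertices, registers and terms of the sorts $W_i$ are distinct. Then $D$ is a regular fact base on $\mathcal S$. It is positive by Lemma 4, through (stop).

Let $D'\subseteq D$ be positive. It has no target atoms, so some rule applies to it, and it is therefore regular.

For any set $A$ of keys, the target part of $K(D')\cup P^*(A)$ maps to $P$. To see this, send each sort to its port, each copy of $P$ to $P$, and each copy of $G$ through $G\preceq P$. In the same way, the target part of $K(D')\cup N^*(A)$ maps to $N$. Since $P$ and $N$ are $\mathcal Q$-free, condition (b) fails and no key is blocked. Hence (a) holds with a derived premise.

We check by induction that every key derived in $D'$ has the form $\kappa(i,t)$. Rule (init) yields only keys $\kappa(i,0)$, and it requires $\varepsilon_i$. An instance of (step) uses edges $\varepsilon_{i-1},\varepsilon_i,\varepsilon_j,\varepsilon_{j+1}$ for some $i$ and $j$. As all terms are distinct, its derived premises must be $\kappa(i-1,t)$ and $\kappa(i,t)$ with $t=j-i$. Its conclusion is then $\kappa(i,t+1)$. This also shows that deriving $\kappa(i,t+1)$ requires both the key $\kappa(i,t)$ and the edge $\varepsilon_{i+t+1}$.

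No $c(i,t)$ equals $0$, so (a) cannot hold through (zero). It holds through (stop), so $\kappa(m,m-1)$ is derived in $D'$. This requires the edges $\varepsilon_m,\dots,\varepsilon_{2m-1}$, and hence $|D'|\ge m$. ∎
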